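# Empirical Bayes Confidence Regions Through the Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for a parameter of a target population when $m$ observations are available from each of $K$ related populations. We ask how much longer than the oracle Bayes region a region must be if it has finite-sample coverage under every distribution of populations, allowing an arbitrarily small fixed difference in level. For a linear functional on a convex model, the answer is $\omega(\sqrt{L/m})/L$, where $L=\min\{\log K,m\}$ and $\omega$ is the Hellinger modulus of continuity of a single population. This holds up to constants under a Dini condition on $\omega$. Without any condition on $\omega$, we determine the answer up to a factor $\log L$. No normal approximation, unbiased estimator or root-$m$ rate is needed. We also find how many populations allow honest intervals to adapt to smoothness, and we obtain the sharp rate for a coefficient in sparse regression.

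## 1 Introduction

With $m$ observations from one population $P$, the precision attainable for a parameter $\theta(P)$ is set by the geometry of the model. For a linear functional on a convex model, Donoho and Liu (1991) showed that it is $\omega(m^{-1/2})$, where $\omega$ is a modulus of continuity. This one formula covers means, densities, regression functions and inverse problems. We look for the corresponding formula when the data come from many populations.

Our starting point is the framework of Law, Bühlmann and Ritov (2023). There is a target population $P_0$, and there are related populations $P_1,\dots,P_K$, all in a model $\mathcal P$. We assume that

$$
P_0,\dots,P_K\overset{iid}{\sim}\Pi,\qquad X_{i,k}\mid P_k\overset{iid}{\sim}P_k, \tag{1}
$$

where $\Pi$ is an arbitrary unknown distribution on $\mathcal P$. Nuisance parameters are part of the draw, so they may depend on $\theta_k:=\theta(P_k)$ in any way. Each related population supplies $m$ observations, and the target supplies $n_0\le m/2$. Law et al. call the case $n_0=0$ distributional robustness and the case $n_0>0$ transfer learning. We require the coverage of Morris (1983), in finite samples and for every $\Pi$.

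**Definition 1.** A region $\mathcal I$, which may use all the data and may be randomized, is *honest* at level $1-\alpha$ if $\Pr_\Pi(\theta_0\in\mathcal I)\ge1-\alpha$ for every $\Pi$.

**Definition 2.** For distributions with densities $p$ and $q$, let $d^2(P,Q)=\frac12\int (p-q)^2/(p+q)$. The *modulus of continuity* is

$$
\omega(u)=\sup\{\theta(Q)-\theta(P):P,Q\in\mathcal P,\ d(P,Q)\le u\}.
$$

The distance $d$ is at most one, and it is within a factor $\sqrt2$ of the Hellinger distance.

Under a condition satisfied by every power-law modulus, our main result says that the smallest worst-case excess length of an honest region over the oracle is of order

$$
\frac1L\,\omega\Big(\sqrt{\frac Lm}\Big),\qquad L=\min\{\log K,\,m\}. \tag{2}
$$

For a regular parameter, (2) equals $(m\log K)^{-1/2}$ until it saturates at $1/m$. This might suggest that related populations always replace $m$ by $m\log K$. Formula (2) shows that the gain is strictly larger for parameters that cannot be estimated at the root-$m$ rate.

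### 1.1 Existing Works and Our Contributions

Law et al. (2023) apply empirical Bayes to an asymptotically linear estimator. They prove asymptotic coverage when the spread of $\theta_k$ is at least of order $m^{-1/2}$, and they raise the question of matching the oracle's length. For normal observations, Armstrong, Kolesár and Plagborg-Møller (2022) give intervals that are robust to the prior, while Kim and Sen (2026) and Xie (2026) study nonparametric regions and their rates. Chen, Deb and Ignatiadis (2026) quantify the cost of the normal approximation. These works start from an estimator that is at least approximately normal and centered at $\theta_k$.

Finite-sample coverage is obtained by Dunn, Wasserman and Ramdas (2023) for future observations, and by Zheng, Zhou and Zhu (2026) for latent variables. The closest sharp rates concern binomial data. There, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) found the rates $1/m$ and $(m\log K)^{-1/2}$ for estimating the prior in Wasserstein distance; see also Lee and Kennedy (2026). These are the values of (2) when $\omega(u)=u$.

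For one population, the theory of Donoho and Liu (1991) was developed further by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our Lemma 2 is a version of their duality argument. Their results apply to linear functionals of $\Pi$, but then involve a modulus over all mixtures of $m$-fold products. Formula (2) needs only the modulus of one population. To our knowledge, it is the first result of this kind for a general functional and model.

We borrow several techniques. Unbiased estimation of approximating polynomials, together with lower bounds by moment matching, comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Localizing first appears in Han, Jiao and Weissman (2018), and telescoping over levels of bias is familiar from multilevel Monte Carlo (Giles, 2008). Our main step is to use a different polynomial degree at each level of bias, composed so that the approximation errors are not amplified. Theorem 3 adapts the risk estimation idea of Cai and Low (2006) and Robins and van der Vaart (2006). The sparse lower bound in Theorem 4 adapts a construction of Cai and Guo (2017).

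### 1.2 Organization

Section 2 explains the rate in an example. Section 3 defines the oracle and the excess length. Section 4 constructs an honest region from a generic family of biased estimators. Section 5 contains the main theorem and the result on adaptation. Section 6 treats asymptotically linear estimators and the debiased Lasso. All proofs and supporting lemmata are in Section 7.

### 1.3 Notation

Lebesgue measure is $\lambda$, and $\Theta$ is the smallest closed interval containing $\theta(\mathcal P)$. We assume $0<\lambda(\Theta)<\infty$. We put $L=\min\{\log K,m\}$ and $t=\sqrt{L/m}$. For $B\subseteq\mathbb R$, let $B^r=\{y:\operatorname{dist}(y,B)\le r\}$. Total variation distance is $\mathrm{TV}$. The constants $c$, $C$ and $C_0$ are universal unless stated otherwise, and we make no attempt to keep them small. All regions are assumed jointly measurable in the data and the parameter. Throughout, $0<\alpha\le1/2$.

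## 2 Density at a Point

Let $P_k$ have a density $f_k$ in a Hölder ball of smoothness $s$, let $\theta_k=f_k(0)$, and suppose $\log K\le m$. A kernel estimator with bandwidth $h$ has bias of order $h^s$ and standard deviation of order $(mh)^{-1/2}$. We compare, informally, three ways to learn the distribution of $\theta_k$.

1. Treat the estimates as the true values. The resolution is $m^{-s/(2s+1)}$, however large $K$ is.

2. Undersmooth and deconvolve. Deconvolution divides the noise by $\sqrt{\log K}$ but leaves the bias. The best bandwidth gives $(m\log K)^{-s/(2s+1)}$.

3. Oversmooth, so that the bias is $b=(L/m)^{s/(2s+1)}$. Write that bias as a sum of corrections from smaller bandwidths, of sizes $b/2,b/4,\dots$. To resolve the $j$th correction to accuracy $b/L$, only about $2^{-j}L$ of its moments are needed. Each moment inflates the variance by $e^{O(j+1)}$, so the total inflation is $\exp\{O(L\sum_j(j+1)2^{-j})\}=e^{O(L)}$. With suitable constants, averaging over $K$ populations absorbs this factor.

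The third approach has resolution $m^{-s/(2s+1)}(\log K)^{-(s+1)/(2s+1)}$. It gains because the noisiest corrections are also the smallest. We will make this argument rigorous for every linear functional and show that it cannot be improved.

## 3 Oracle Bayes

Let $U_k$ be a fixed statistic of the first $n_0$ observations of population $k$. It may be those observations themselves, an estimator, or a constant. A *rule* $S$ assigns a set $S(u)\subseteq\mathbb R$ to each value $u$. We write $S^r(u)=S(u)^r$ and $\operatorname{cov}(S)=\Pr_\Pi\{\theta_0\in S(U_0)\}$. An oracle that knows $\Pi$ and chooses from a class $\mathcal S$ attains

$$
\Lambda_\Pi(\alpha;\mathcal S)=\inf\{\mathbb E_\Pi\lambda(S(U_0)):S\in\mathcal S,\ \operatorname{cov}(S)\ge1-\alpha\}.
$$

We write $\Lambda_\Pi(\alpha)$ when all rules are allowed. This is the expected length of the oracle Bayes region of Law et al. (2023) whenever that region has exact coverage. The oracle knows the joint law of $(U_0,\theta_0)$, including the bias of any estimator.

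We compare an honest region at level $1-\alpha$ with the oracle at level $1-\alpha+\gamma$. The tolerance $\gamma$ will enter the bounds only through $\log(1/\gamma)$.

**Assumption 1.** We have $0<\gamma\le\alpha/2$ and $L\ge C_0\log(1/\gamma)$, for a sufficiently large universal $C_0$.

**Assumption 2.** The class $\mathcal S$ is countable and contains the rule $S\equiv\mathbb R$. For each $r>0$, the sets $\{(u,y):y\in S^r(u)\}$, $S\in\mathcal S$, have VC dimension at most $\sqrt K$.

Countability only avoids questions of measurability.

**Example 1.** The class may consist of the fixed intervals together with the intervals $T(u)\pm x$ around an arbitrary estimator $T$, with rational parameters. For real $U_0$, a richer class $\mathcal S_N$ consists of unions of at most $N$ sets $\{(u,y):u\in I,\ y-cu\in I'\}$. Here $c$ is rational, and $I,I'$ are closed intervals with rational or infinite endpoints. Its enlargements have VC dimension $O(N\log 2N)$ (Blumer et al., 1989), so $N=\lfloor K^{1/4}\rfloor$ is allowed for large $K$.

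**Definition 3.** Fix a class $\mathcal S$ of interval-valued rules that satisfies Assumption 2 and contains the fixed intervals with rational endpoints. The *minimax excess length* is

$$
\mathcal R=\inf_{\mathcal I\text{ honest}}\ \sup_\Pi\ \big\{\mathbb E_\Pi\lambda(\mathcal I)-\Lambda_\Pi(\alpha-\gamma;\mathcal S)\big\}.
$$

The region $\mathcal I$ itself need not be an interval. Our bounds on $\mathcal R$ hold for every such $\mathcal S$, every statistic $U_0$ and every $n_0\le m/2$.

## 4 Empirical Bayes

If the $\theta_k$ were observed, we could estimate the coverage of a rule by counting. We will replace each $\theta_k$ by an observable label with a signed weight.

In each related population, set aside the first $n_0$ observations and a *pilot* sample of size $\lfloor m/4\rfloor$. Cut the rest into *blocks* of size $\lceil m/L\rceil$. The input to the method is a family of estimators whose bias bounds halve at each step.

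**Assumption 3.** There are known numbers $b>0$, $\delta\ge0$ and $1=\rho_0\le\rho_1\le\cdots$, and statistics $G_j$ of the pilot and one block, indexed by the integers $j\ge0$ with $2^{j+1}\le L$. They satisfy

$$
\sum_j2^{-j}\log\rho_j\le\frac{2\log K}{L}.
$$

Put $b_j=2^{-j}b$. For every $P\in\mathcal P$ there is a quantity $\vartheta$, depending on $P$ and the pilot, such that

$$
|\mathbb E(G_j\mid\text{pilot})-\vartheta|\le b_j,\qquad \operatorname{Var}(G_j\mid\text{pilot})\le\rho_j^2b_j^2,\qquad \Pr\{|\vartheta-\theta(P)|>\delta\}\le\gamma/16 .
$$

In Section 5 the pilot is not used, $\vartheta=\theta(P)$ and $\delta=0$. Define

$$
\ell=\lceil\log(32/\gamma)\rceil,\qquad \Omega=\frac{L}{1000\,b},\qquad d_j=\lceil23\,\Omega b_j\rceil,\qquad r=\frac{10\ell}{\Omega}+\delta .
$$

Thus $r\le C\log(1/\gamma)\,b/L+\delta$. Let $J$ be the largest integer with $\Omega b_J\ge\ell$. Assumption 1 gives $J\ge0$, and clearly $2^{J+1}\le L$. Let $\kappa$ be the probability density proportional to $\{\sin(\Omega y/2\ell)/y\}^{2\ell}$, and write $\partial=d/dy$.

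In each related population, carry out the following steps, using a new block for every copy.

1. Let $T$ be the median of $2d_0+1$ copies of $G_0$.

2. For $1\le i<d_j$, let $Z_{j,i}$ be a copy of $G_0-T$ if $j=0$, and a copy of $G_j-G_{j-1}$ if $1\le j\le J$. The same $T$ is used throughout.

3. Form the signed density
$$
\hat q=(A_0A_1\cdots A_J\,\kappa)(\cdot-T),\qquad A_j=\sum_{i=0}^{d_j-1}\frac{Z_{j,1}\cdots Z_{j,i}}{i!}(-\partial)^i .
$$

4. Draw $Y$ from the density $|\hat q|/\|\hat q\|_1$, and put $w=\|\hat q\|_1\operatorname{sign}\hat q(Y)$.

This uses at most $92\,\Omega b+3\le0.095L$ blocks, hence fewer than $m/4$ observations. Step 4 is well defined because $\int\hat q=1$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold. For every $P\in\mathcal P$ and $B\subseteq\mathbb R$, we have $\mathbb E_Pw^2\le K^{1/8}$ and*

$$
\mathbf 1\{\theta(P)\in B\}-\frac\gamma8\ \le\ \mathbb E_P\big[w\,\mathbf 1\{Y\in B^r\}\big]\ \le\ \mathbf 1\{\theta(P)\in B^{2r}\}+\frac\gamma8 .
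$$

A single label is very noisy, but its expectation locates $\theta(P)$ to within $2r$.

To build the region, form $g=\lceil K^{1/4}\rceil$ disjoint groups of $\lfloor K/(2g)\rfloor$ related populations. Let $\hat c(S)$ be the median, over the groups, of the group averages of $w_k\mathbf 1\{Y_k\in S^r(U_k)\}$. Call $S\in\mathcal S$ *accepted* if $\hat c(S)\ge1-\alpha+\gamma/2$ or $S\equiv\mathbb R$.

Let $\mathcal T$ index the target and the related populations outside these groups. In a fixed enumeration of $\mathcal S$, let $\hat S$ be the first accepted rule for which $|\mathcal T|^{-1}\sum_{k\in\mathcal T}\lambda(S^{2r}(U_k))$ is at most $r$ plus its infimum over accepted rules. We report

$$
\hat{\mathcal I}=\hat S^{2r}(U_0)\cap\Theta .
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then $\hat{\mathcal I}$ is honest and, for every $\Pi$,*

$$
\mathbb E_\Pi\lambda(\hat{\mathcal I})\le\inf_{S\in\mathcal S:\ \operatorname{cov}(S)\ge1-\alpha+\gamma}\mathbb E_\Pi\lambda(S^{2r}(U_0))+r+\lambda(\Theta)e^{-K^{1/4}} .
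$$

*In particular, $\mathcal R\le5r+\lambda(\Theta)e^{-K^{1/4}}$.*

## 5 Linear Functionals

We now show that this construction is optimal in the setting of Donoho and Liu (1991).

**Assumption 4.** The model $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $\theta$ is affine on $\mathcal P$.

### 5.1 Minimax Empirical Bayes

Let $\Delta$ be the smallest number satisfying

$$
\Delta\ge\frac{\omega(t)}L\qquad\text{and}\qquad\int_0^t\{\omega(u)-\Delta\}_+\frac{du}u\le\Delta\log K. \tag{3}
$$

It exists by monotone convergence, and $\Delta\le\omega(t)$.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold and $K\ge(\log m)^4$. Then*

$$
c\,\alpha\max\Big\{\frac{\omega(t)}L,\ \frac{\Delta}{\log L}\Big\}\ \le\ \mathcal R\ \le\ C\log(1/\gamma)\,\Delta .
$$

*If, in addition, the Dini condition $\int_0^t\omega(u)\,du/u\le A\,\omega(t)$ holds for some $A\ge1$, then*

$$
c\,\alpha\,\frac{\omega(\sqrt{L/m})}{L}\ \le\ \mathcal R\ \le\ CA\log(1/\gamma)\,\frac{\omega(\sqrt{L/m})}{L}.
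$$

The constants $c$ and $C$ do not depend on the model, the functional or the dimension of the data. The Dini condition holds whenever $\omega(u)\asymp u^a$ for some $a>0$. It can fail in severely ill-posed problems. There the first display leaves a factor of at most $\log\log K$, and we do not know whether it is needed.

**Example 2.** Fix $\alpha$ and $\gamma$, and let $\log K\le m$. The familiar moduli give the following rates.

| Parameter | $\omega(u)$ | $\mathcal R$ |
|---|---|---|
| Mean of a bounded variable | $u$ | $(m\log K)^{-1/2}$ |
| Mean with a bounded $q$th moment, $1<q<2$ | $u^{2-2/q}$ | $m^{-(1-1/q)}(\log K)^{-1/q}$ |
| Hölder-$s$ density at a point of $\mathbb R^p$ | $u^{2s/(2s+p)}$ | $m^{-s/(2s+p)}(\log K)^{-(s+p)/(2s+p)}$ |

Once $\log K\ge m$, all three rates equal $1/m$, and further populations do not help.

The tolerance $\gamma$ can be removed asymptotically. In the next result, all quantities depend on an index $n\to\infty$, and $1/a_n$ is the scale of the oracle region.

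**Corollary 1.** *Suppose Assumptions 1 and 4 hold, $K\ge(\log m)^4$ and $U_0$ is real. Suppose that, for some constants $a_n,c_n>0$ and $c_n',e_n,e_n'$, the law of*

$$
\big(c_nU_0+c_n',\ a_n(\theta_0-e_nU_0-e_n')\big)
$$

*converges in total variation to a law whose oracle length at level $1-\alpha$ is positive. Let $\gamma\to0$ and $a_n\Delta\log(1/\gamma)\to0$. Then the honest region constructed for Theorem 2, run with the class $\mathcal S_{\lfloor K^{1/4}\rfloor}$, satisfies*

$$
\limsup_{n\to\infty}\ \mathbb E_\Pi\lambda(\hat{\mathcal I})\big/\Lambda_\Pi(\alpha)\le1 .
$$

The comparison here is with the unrestricted oracle at the same level. For a bounded mean with $\log K\le m$, taking $\gamma\to0$ slowly covers every $a_n=o(\sqrt{m\log K})$. This includes heterogeneity of smaller order than the sampling noise.

### 5.2 Adaptive Empirical Bayes

In one population, an honest interval cannot become shorter when the density happens to be smoother than assumed (Low, 1997). Related populations remove this obstacle. If we only ask for a length proportional to the root mean squared error of an estimator, the additional cost is polynomially small in $K$.

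**Theorem 3.** *Suppose Assumption 4 holds, $m\ge4$ and $K\ge4/\alpha$. Put $t'=m^{-1/2}K^{-1/4}$.*

1. *For any estimator $T_0=T(U_0)$, there is an honest interval centered at $T_0$ whose expected length under every $\Pi$ is at most*
$$
\frac C\alpha\Big[\{\mathbb E_\Pi(T_0-\theta_0)^2\}^{1/2}+\omega(t')\Big].
$$

2. *Let $P,Q\in\mathcal P$ satisfy $d(P,Q)\le t'/4$. When all populations equal $(P+Q)/2$, every honest region has expected length at least $|\theta(P)-\theta(Q)|/3$.*

**Example 3.** In Section 2, take Hölder balls of densities on $[-1/2,1/2]$ that contain the uniform density in their interior. Let $n_0=\lfloor m/2\rfloor$ and $s'>s$. Consider regions that are honest over the $s$-ball and have expected length $O(m^{-s'/(2s'+1)})$ whenever $\Pi$ is supported on a nested $s'$-ball. Such regions exist if and only if

$$
K\gtrsim m^{2(s'-s)/\{s(2s'+1)\}} .
$$

Indeed, this condition says that $\omega(t')\lesssim m^{-s'/(2s'+1)}$. Sufficiency follows from part 1 with a kernel estimator tuned to $s'$. Necessity follows from part 2 with the densities $1\pm h^s\psi(\cdot/h)$. Here $\psi$ is a small smooth bump with $\int\psi=0$ and $\psi(0)\neq0$, and $h^{2s+1}\asymp t'^2$.

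## 6 Asymptotically Linear Estimators

Theorem 1 requires neither convexity nor linearity. Suppose the pilot yields a function $\hat g$, typically an initial estimate plus an estimated influence function. Assume that its conditional variance is at most $\sigma_0^2$. Assume also that its conditional mean $\vartheta$ is within $\delta$ of $\theta(P)$ with probability at least $1-\gamma/16$.

Take every $G_j$ to be the block average of $\hat g$. Assumption 3 then holds with $b=\sigma_0t$ and $\rho_j=2^j$, because $\sum_j j2^{-j}\log2\le2$. Hence

$$
\mathcal R\le C\log(1/\gamma)\frac{\sigma_0}{\sqrt{mL}}+5\delta+\lambda(\Theta)e^{-K^{1/4}} . \tag{4}
$$

Both of the first two terms are necessary for the debiased Lasso, the leading example of Law et al. (2023). Let $\mathcal P$ consist of the laws

$$
x\sim N_p(0,\Sigma),\qquad y\mid x\sim N(x^\top\beta,\sigma^2),
$$

where $\sigma\le2$, $\|\beta\|_2\le1$ and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Both $\beta$ and the first column of $\Sigma^{-1}$ have at most $s$ nonzero entries. The parameter is $\theta=\beta_1$.

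**Theorem 4.** *Fix $\alpha$, $\gamma\le\alpha/2$ and $\varepsilon\in(0,1/2)$. Let $m,p\to\infty$ with $2\le s\le p^{1/2-\varepsilon}$, $s\log p=o(m)$ and $(\log m)^4\le K\le p^{\varepsilon/2}$. Then, with constants depending only on $\alpha,\gamma,\varepsilon$,*

$$
\mathcal R\asymp\frac1{\sqrt{m\log K}}+\frac{s\log p}m .
$$

The rate for one population is $m^{-1/2}+s\log p/m$ (Cai and Guo, 2017). Related populations therefore reduce the noise term, but even $p^{\varepsilon/2}$ of them leave the sparsity term unchanged.

## 7 Proofs

We prove the results in the order stated, introducing lemmata as they are needed.

**Lemma 1.** *Let $T$ be the median of $2d+1$ independent variables with mean $\mu$ and variance at most $b^2$, where $d\ge1$. Then $\{\mathbb E|T-\mu|^{2d}\}^{1/(2d)}\le3b$.*

*Proof.* If $|T-\mu|>2bv$, then at least $d+1$ of the variables are that far from $\mu$. By Chebyshev's inequality, this has probability at most $2^{2d+1}(2v)^{-2d-2}\le v^{-2d-2}$. Therefore

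$$
\mathbb E\big(|T-\mu|/2b\big)^{2d}\le1+2d\int_1^\infty v^{-3}dv=1+d\le2^d,
$$

and $2\sqrt2\le3$. ∎

**Proof of Proposition 1.** Let $\mathcal B$ be the space of integrable functions whose Fourier transform vanishes outside $[-\Omega,\Omega]$, with the $L^1$ norm. It contains $\kappa$. Bernstein's inequality states that $\partial$ has operator norm at most $\Omega$ on $\mathcal B$ (Boas, 1954, Chapter 11). The shifts $\tau_af=f(\cdot-a)$ are isometries that commute with $\partial$. Taylor's formula with integral remainder therefore gives

$$
\Big\|\tau_a-\sum_{i<d}\frac{(-a\partial)^i}{i!}\Big\|\le\frac{(\Omega|a|)^d}{d!}. \tag{5}
$$

Until the last step, we condition on the pilot. Write $\mu_j=\mathbb EG_j$, $\eta_0=\mu_0-T$ and $\eta_j=\mu_j-\mu_{j-1}$ for $j\ge1$. Then $T+\sum_{j\le J}\eta_j=\mu_J$. For $j\ge1$ we have $|\eta_j|\le3b_j$. By Lemma 1, $\eta_0$ has $L^{2d_0}$ norm at most $3b_0$.

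*The mean.* Given $T$, the operators $A_j$ are independent, and $\mathbb E(A_j\mid T)=\sum_{i<d_j}(-\eta_j\partial)^i/i!$. By (5), this operator differs from the isometry $\tau_{\eta_j}$ by at most $\epsilon_j=(\Omega|\eta_j|)^{d_j}/d_j!$. Expanding the product,

$$
\|\mathbb E(\hat q\mid T)-\tau_{\mu_J}\kappa\|_1\le\prod_{j\le J}(1+\epsilon_j)-1 .
$$

Only $\epsilon_0$ is random. For every $j$,

$$
\mathbb E\epsilon_j\le(3e\Omega b_j/d_j)^{d_j}\le(3e/23)^{d_j}\le e^{-d_j}.
$$

Since $d_j\ge23\ell\,2^{J-j}$, these bounds sum to at most $2e^{-23\ell}$. Thus

$$
\|\mathbb E\hat q-\tau_{\mu_J}\kappa\|_1\le\exp(2e^{-23\ell})-1\le e^{-\ell}. \tag{6}
$$

*The second moment.* We have $|w|=\|\hat q\|_1\le\prod_jW_j$, where

$$
W_j=\sum_{i<d_j}\Omega^i|Z_{j,1}\cdots Z_{j,i}|/i!
$$

and the $W_j$ are independent. For $j\ge1$, the variable $Z_{j,i}$ has absolute mean at most $3b_j$ and standard deviation at most $3\rho_jb_j$. Hence $\mathbb EZ_{j,i}^2\le(5\rho_jb_j)^2$. For $j=0$ and $i<d_0$, conditioning on $T$ gives

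$$
\mathbb E(Z_{0,1}\cdots Z_{0,i})^2\le\mathbb E(\eta_0^2+b^2)^i\le(10b^2)^i .
$$

In both cases, Minkowski's inequality and $d_j-1\le23\Omega b_j$ yield

$$
(\mathbb EW_j^2)^{1/2}\le\sum_{i<d_j}\frac{(5\Omega\rho_jb_j)^i}{i!}\le\rho_j^{d_j-1}e^{5\Omega b_j}\le\exp\{\Omega b_j(5+23\log\rho_j)\}.
$$

Now multiply over $j$, and use $\Omega b=L/1000$ and Assumption 3:

$$
\mathbb Ew^2\le\exp\{(20L+92\log K)/1000\}\le K^{1/8}.
$$

*Localization.* Let $\xi\sim\kappa$ be independent of the data. Since $\sin x/x\ge0.8$ for $|x|\le1$,

$$
\Pr(|\xi|>8\ell/\Omega)\le\frac{\int_4^\infty x^{-2\ell}dx}{0.8^{2\ell}}\le4\cdot10^{-\ell}\le e^{-\ell}.
$$

The definition of $J$ gives $|\mu_J-\vartheta|\le b_J<2\ell/\Omega$. Averaging over the pilot, we obtain

$$
\Pr\{|\mu_J+\xi-\theta(P)|>r\}\le e^{-\ell}+\gamma/16 .
$$

By step 4, $\mathbb E[w\mathbf 1\{Y\in B^r\}]=\mathbb E\int_{B^r}\hat q$. By (6), this is within $e^{-\ell}$ of $\Pr(\mu_J+\xi\in B^r)$. The interval $\theta(P)\pm r$ is contained in $B^r$ if $\theta(P)\in B$, and is disjoint from $B^r$ if $\theta(P)\notin B^{2r}$. The claim follows from $2e^{-\ell}+\gamma/16\le\gamma/8$. ∎

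**Proof of Theorem 1.** We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For $M$ independent and identically distributed pairs $(w_i,z_i)$ and a countable class of sets $F$ with VC dimension at most $V\ge1$,

$$
\mathbb E\sup_F\Big|\frac1M\sum_{i}w_i\mathbf 1\{z_i\in F\}-\mathbb E\,w_1\mathbf 1\{z_1\in F\}\Big|\le C\sqrt{\frac{V\,\mathbb Ew_1^2}M}. \tag{7}
$$

Let $c(S)=\mathbb E[w_k\mathbf 1\{Y_k\in S^r(U_k)\}]$. Given $P_k$, the pair $(w_k,Y_k)$ is independent of $U_k$. Proposition 1 therefore gives

$$
\operatorname{cov}(S)-\gamma/8\le c(S)\le\operatorname{cov}(S^{2r})+\gamma/8. \tag{8}
$$

Each group has at least $K^{3/4}/8$ members. By (7), the expected uniform deviation of its average from $c(S)$ is at most $CK^{-1/16}$. Since $K\ge\gamma^{-C_0}$, Markov's inequality shows that this deviation exceeds $\gamma/8$ with probability at most $e^{-4}$.

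Let $\mathcal E$ be the event that fewer than half of the groups have such a deviation. Then

$$
\Pr(\mathcal E^c)\le2^ge^{-2g}\le e^{-K^{1/4}}\le\gamma/8 .
$$

On $\mathcal E$ we have $\sup_S|\hat c(S)-c(S)|\le\gamma/8$. Together with (8), this has two consequences:

(a) every accepted rule has $\operatorname{cov}(S^{2r})\ge1-\alpha+\gamma/4$;

(b) every rule with $\operatorname{cov}(S)\ge1-\alpha+\gamma$ is accepted.

Condition on the data and labels of the groups, and suppose $\mathcal E$ occurs. The pairs $(U_k,\theta_k)$, $k\in\mathcal T$, are independent and identically distributed, and $\hat S$ is a symmetric function of them. The conditional coverage of $\hat{\mathcal I}$ therefore equals

$$
\mathbb E\,\frac1{|\mathcal T|}\sum_{k\in\mathcal T}\mathbf 1\{\theta_k\in\hat S^{2r}(U_k)\}.
$$

Apply (a), and apply (7) with unit weights and $|\mathcal T|\ge K/2$. The display is at least $1-\alpha+\gamma/4-CK^{-1/4}\ge1-\alpha+\gamma/8$. Subtracting $\Pr(\mathcal E^c)$ proves honesty.

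By the same symmetry and (b), every $S$ with $\operatorname{cov}(S)\ge1-\alpha+\gamma$ satisfies, conditionally,

$$
\mathbb E\lambda(\hat S^{2r}(U_0))=\mathbb E\,\frac1{|\mathcal T|}\sum_{k\in\mathcal T}\lambda(\hat S^{2r}(U_k))\le\mathbb E\lambda(S^{2r}(U_0))+r .
$$

On $\mathcal E^c$, the length is at most $\lambda(\Theta)$. This proves the oracle inequality. Finally, enlarging an interval by $2r$ adds at most $4r$ to its length. ∎

Under Assumption 4, shrinking a segment about its midpoint multiplies both $d(P,Q)$ and $\theta(Q)-\theta(P)$ by the same factor. Therefore

$$
\omega(au)\le a\,\omega(u)\qquad\text{for }a\ge1. \tag{9}
$$

Being also nondecreasing, $\omega$ is positive and continuous on $(0,\infty)$.

**Lemma 2.** *Suppose Assumption 4 holds. For every $u>0$ there is a bounded measurable function $f$ such that, for all $P\in\mathcal P$,*

$$
|\mathbb E_Pf-\theta(P)|\le\omega(u),\qquad \operatorname{Var}_Pf\le\omega(u)^2/u^2 .
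$$

*Proof.* Put $\zeta=2u^2/\omega(u)$. For $\|f\|_\infty\le1/(2\zeta)$ and $P,Q,F\in\mathcal P$, let

$$
\Phi(f;P,Q,F)=\theta(P)-\theta(Q)-\int f\,d(P-Q)+\zeta\operatorname{Var}_Ff .
$$

The set of such $f$ is convex and weak-$*$ compact. The function $\Phi$ is concave in $(P,Q,F)$. It is convex and weak-$*$ lower semicontinuous in $f$, because $\operatorname{Var}_Ff$ is the supremum of $2\operatorname{Cov}_F(f,\phi)-\operatorname{Var}_F\phi$ over bounded $\phi$. Under these conditions, the minimax theorem of Fan (1953) gives $\min_f\sup\Phi=\sup\min_f\Phi$.

Fix $P,Q,F$. Let $M=(P+Q+F)/3$, $h=d(P-Q)/dM$ and $\chi^2=\int h^2dM$. Since $|h|\le3$, we may take $f=h/(6\zeta)$. Using $\operatorname{Var}_Ff\le3\int f^2dM$, we get

$$
\Phi\le\theta(P)-\theta(Q)-\chi^2/(12\zeta).
$$

The distributions $(2P+F)/3$ and $(2Q+F)/3$ lie in $\mathcal P$ and are at distance $\chi/3$. By (9),

$$
\theta(P)-\theta(Q)\le\tfrac32\,\omega(u)\max\{1,\chi/(3u)\}.
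$$

Maximizing the resulting bound over $\chi$ gives $\Phi\le\frac32\omega(u)$.

Hence a single $f$ satisfies $\Phi\le\frac32\omega(u)$ for all $P,Q,F$. Taking $P=Q$ gives the variance bound. Dropping the variance term shows that the bias varies by at most $\frac32\omega(u)$ over $\mathcal P$. Adding a constant to $f$ centers the bias. ∎

**Lemma 3.** *Let $I$ be a bounded interval. Let $\mathbb Q$ and $\mathbb Q_y$, $y\in I$, be laws of the data with $\mathrm{TV}(\mathbb Q_y,\mathbb Q)\le c_2$. If $\int_I\mathbb Q_y(y\in\mathcal I)\,dy\ge c_1\lambda(I)$, then $\mathbb E_{\mathbb Q}\lambda(\mathcal I)\ge(c_1-c_2)\lambda(I)$.*

*Proof.* By Fubini's theorem, as in Pratt (1961), $\mathbb E_{\mathbb Q}\lambda(\mathcal I)\ge\int_I\mathbb Q(y\in\mathcal I)\,dy$. Replace $\mathbb Q$ by $\mathbb Q_y$ in the integrand. ∎

**Lemma 4.** *Let $K\ge3$, let $N\ge1$ be an integer, and let $(Q_u)_{|u|\le1}$ be a path in $\mathcal P$ with $\theta(Q_u)=\theta(Q_0)+uD$, where $D>0$. Suppose that*

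*(i) any two laws for $u$ with the same first $N$ moments give mixtures of $Q_u^{\otimes m}$ within total variation $K^{-4}$;*

*(ii) $\mathrm{TV}(Q_u^{\otimes n_0},Q_0^{\otimes n_0})\le0.09$ whenever $|u|\le1/(4N)$.*

*Then $\mathcal R\ge\alpha D/(4N)$.*

*Proof.* Put $a=\alpha/(2N)$, and let $\upsilon$ be uniform on $[-a,a]$. A polynomial $\phi$ of degree at most $N$ satisfies Bernstein's inequality $|\phi'(x)|\le N\|\phi\|_\infty/\sqrt{1-x^2}$, where the norm is taken on $[-1,1]$. Hence

$$
\Big|\int\phi\,d\upsilon-\phi(0)\Big|\le aN\|\phi\|_\infty .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $[-1,1]$ of total variation norm at most $aN$. It vanishes on constants, so both parts have the same mass $\varsigma\le\alpha/4$. The probability measures

$$
\mu=\frac{\delta_0+\sigma_+}{1+\varsigma},\qquad\nu=\frac{\upsilon+\sigma_-}{1+\varsigma}
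$$

therefore have the same first $N$ moments. Under $\mu$, the value $\theta(Q_0)$ has probability at least $1-\alpha/4\ge1-\alpha+\gamma$. The oracle length under $\mu$ is thus zero.

Let $\mathcal I$ be honest. Under $\nu$, conditionally on the target being drawn from the component $\upsilon$, its coverage is at least $1-\alpha(1+\varsigma)\ge7/16$. Changing the law of the related populations from $\nu$ to $\mu$ costs at most $K^{-3}\le1/27$ in total variation. Changing the target to $Q_0$ costs at most $0.09$.

By Lemma 3, the expected length after both changes is at least $0.3\cdot2aD$. Under $\mu$, the target equals $Q_0$ with probability at least $8/9$. Hence $\mathbb E_\mu\lambda(\mathcal I)\ge aD/2$. ∎

**Proof of Theorem 2.** *Upper bound.* We verify Assumption 3 with $b=L\Delta$, $\vartheta=\theta(P)$ and $\delta=0$. For $2^{j+1}\le L$, define

$$
t_j=\sup\{u\le t:\omega(u)\le b_j\}.
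$$

The integral in (3) is finite, so $\omega(0+)\le\Delta<b_j$ and $t_j>0$. By continuity, $\omega(t_j)\le b_j$. Also $t_0=t$, because $b\ge\omega(t)$.

Let $G_j$ be the block average of the function given by Lemma 2 at $u=t_j$. Its bias is at most $b_j$. A block has at least $t^{-2}$ observations, so its standard deviation is at most $\rho_jb_j$ with $\rho_j=t/t_j$.

We have $\omega>b_j$ on $(t_j,t]$, and $b_j/2\ge\Delta$ for all the indices used. By telescoping,

$$
\{\omega(u)-\Delta\}_+\ge\sum_j\frac{b_j}2\,\mathbf 1\{u>t_j\},\qquad 0<u\le t .
$$

Integrating against $du/u$ and using (3) gives $\sum_j2^{-j}\log\rho_j\le2\log K/L$. So Assumption 3 holds, with $r=10^4\ell\Delta$.

By (9), $\lambda(\Theta)=\omega(1)\le\omega(t)/t\le m\Delta$. Moreover $e^{-K^{1/4}}\le1/m$. Theorem 1 now gives $\mathcal R\le C\log(1/\gamma)\Delta$.

*Lower bound.* For an integer $N\ge1$, put $x_N=e^{-1}\sqrt{N/m}\,K^{-4/N}$. Take $P,Q\in\mathcal P$ with $\theta(Q)-\theta(P)=2D>0$, and write $d=d(P,Q)$. Suppose that either $d\le x_N$ or $N\ge m$. In both cases $md^2\le N$.

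Let $Q_u=(P+Q)/2+u(Q-P)/2$. Then $dQ_u/dQ_0=1+uh$, where $h$ has mean zero and variance $d^2$ under $Q_0$. The likelihood ratio of $m$ observations is $\sum_{i\le m}u^iE_i$, where $E_i$ is the $i$th elementary symmetric polynomial of $h(X_1),\dots,h(X_m)$. The $E_i$ are orthogonal, with squared norms $\binom mid^{2i}$.

Consider two laws for $u$ with the same first $N$ moments. If $N\ge m$, their mixtures coincide. Otherwise, the squared $L^2(Q_0^{\otimes m})$ distance between their likelihood ratios is at most

$$
4\sum_{i>N}\binom mi d^{2i}\le4\sum_{i>N}\Big(\frac{emd^2}N\Big)^i\le4K^{-8}\sum_{i\ge2}e^{-i}\le K^{-8}.
$$

This verifies (i) of Lemma 4. For $|u|\le1/(4N)$,

$$
\chi^2(Q_u^{\otimes n_0}\,\|\,Q_0^{\otimes n_0})=(1+u^2d^2)^{n_0}-1\le e^{1/32}-1 .
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, condition (ii) holds as well. Taking the supremum over $P,Q$ and writing $\Delta_*=8\mathcal R/\alpha$, we conclude that

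$$
\omega(1)\le m\Delta_*,\qquad\omega(x_N)\le N\Delta_*\quad\text{for all }N\ge1. \tag{10}
$$

If $L=m$, the first inequality says that $\omega(t)\le L\Delta_*$. If $L=\log K$, take $N=\lceil8L\rceil\le9L$, for which $x_N\ge0.6\,t$, and use (9). In both cases,

$$
\omega(t)\le15L\Delta_* . \tag{11}
$$

This is the first lower bound.

For the second, let $z>0$ and $N=\lceil5\log K/z\rceil$. Since $\sqrt{N/L}\ge e^{-L/N}\ge K^{-1/N}$, we have $x_N\ge te^{-z-1}$. By (9) and (10), $\omega(te^{-z})\le eN\Delta_*$. Combining this with (11),

$$
\{\omega(te^{-z})-15\Delta_*\}_+\le15\Delta_*\min\Big\{L,\frac{\log K}z\Big\}\,\mathbf 1\{z<5\log K\}.
$$

The integral of the right side over $z>0$ is $15\Delta_*\{1+\log(5L)\}\log K$. Hence $15\Delta_*\{1+\log(5L)\}$ satisfies both conditions in (3), and $\Delta\le C\Delta_*\log L$.

Finally, under the Dini condition, $A\omega(t)/L$ satisfies (3). So $\Delta\le A\omega(t)/L$. ∎

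**Proof of Corollary 1.** Work in the normalized coordinates, where lengths are multiplied by $a_n$. Let $\nu$ be the limit law, $\nu_1$ its first marginal and $\Lambda_\nu$ its oracle length.

The part of $\nu$ that is singular to $\nu_1\otimes\lambda$ can be covered at no cost. For the rest, we have a Neyman–Pearson problem with the nonatomic reference measure $\nu_1\otimes\lambda$. Thus $\Lambda_\nu$ is finite and convex on $(0,1)$, and hence continuous.

Fix $\epsilon>0$. By tightness, truncating all rules to a sufficiently large bounded range of the second coordinate loses at most $\epsilon$ in coverage. Over the truncated rules, coverage and expected length converge uniformly to their values under $\nu$. Hence $\liminf a_n\Lambda_\Pi(\alpha)\ge\Lambda_\nu(\alpha+2\epsilon)$, and so

$$
\liminf a_n\Lambda_\Pi(\alpha)\ge\Lambda_\nu(\alpha).
$$

By continuity and inner regularity, there is a compact $F\subset\mathbb R^2$ with $\nu(F)>1-\alpha$ and $(\nu_1\otimes\lambda)(F)<\Lambda_\nu(\alpha)+\epsilon$. The last inequality also holds for its closed $\eta$-neighborhood $F_\eta$ when $\eta$ is small.

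Cover $F$ by finitely many small rectangles. In the original coordinates these are parallelograms, which we enlarge slightly to have rational parameters. This gives rules $S_n\in\mathcal S_{N_0}$ with $F\subseteq S_n\subseteq F_{\eta/2}$, where $N_0$ does not depend on $n$. Assumption 1 and $\gamma\to0$ force $K\to\infty$, so these rules are eventually available.

Since $\gamma\to0$ and $a_nr\to0$, eventually $\operatorname{cov}(S_n)\ge1-\alpha+\gamma$ and $S_n^{2r}\subseteq F_\eta$. Theorem 1 and $\lambda(\Theta)e^{-K^{1/4}}\le\Delta$ then give $\limsup a_n\mathbb E\lambda(\hat{\mathcal I})\le\Lambda_\nu(\alpha)+\epsilon$. ∎

**Proof of Theorem 3.** *Part 1.* Let $b=\omega(t')$, and take $f$ from Lemma 2 at $u=t'$. In population $k$, let $T_k=T(U_k)$. Let $G_k'$ and $G_k''$ be averages of $f$ over two further disjoint sets of $\lfloor m/4\rfloor\ge m/8$ observations. Their conditional variances are at most $8b^2\sqrt K$. Define

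$$
\xi_k=\mathbb E_{P_k}f-T_k,\qquad V=\frac1K\sum_{k=1}^K\xi_k^2,\qquad\hat V=\frac1K\sum_{k=1}^K(G_k'-T_k)(G_k''-T_k).
$$

Given all the pairs $(P_k,T_k)$, the statistic $\hat V$ has mean $V$ and variance at most $64b^4+16b^2V$. For $B=32/\alpha$, Chebyshev's inequality gives

$$
\Pr(V>2\hat V+2Bb^2)\le\mathbb E\,\frac{64b^4+16b^2V}{(V/2+Bb^2)^2}\le\frac{64}{B^2}+\frac8B\le\frac\alpha2 .
$$

By exchangeability, with probability at least $1-\alpha/2$,

$$
\xi_0^2\le\frac2{\alpha(K+1)}\sum_{k=0}^K\xi_k^2 .
$$

Since $K\ge4/\alpha$, this implies $\xi_0^2\le4V/\alpha$. The interval centered at $T_0$ with radius $b+\{8(\hat V_++Bb^2)/\alpha\}^{1/2}$ is therefore honest.

The conditional standard deviation of $\hat V$ is at most $8b^2+V$, so $\mathbb E\hat V_+\le2\mathbb EV+8b^2$. Also $\mathbb EV\le2\mathbb E(T_0-\theta_0)^2+2b^2$. Jensen's inequality gives the stated length.

*Part 2.* Use the segment $Q_u$ from the proof of Theorem 2, with $u$ uniform on $[-1,1]$. Since $\mathbb Eu=0$, the mixture of $Q_u^{\otimes m}$ has $\chi^2$ divergence from $Q_0^{\otimes m}$ at most

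$$
\sum_{i\ge2}\frac{(md^2)^i}{i!}\le(md^2)^2\le\frac1{256K}.
$$

The $K$ related samples are therefore within total variation $0.04$ of their law under $Q_0$. For the target, $n_0d^2\le1/32$ gives total variation at most $0.09$ for every $u$. Apply Lemma 3 with $c_1=1/2$ and $c_2=0.13$. ∎

**Proof of Theorem 4.** For large $m$, Assumption 1 holds and $L=\log K=o(m)$.

*Upper bound.* Let $v$ be the first column of $\Sigma^{-1}$. Compute the Lasso $\hat\beta$ and the nodewise Lasso $\hat v$ from the pilot. We use their standard $\ell_2$ bounds for Gaussian designs (Bickel, Ritov and Tsybakov, 2009; van de Geer et al., 2014). When $s\log p=o(m)$, uniformly over $\mathcal P$ and with probability at least $1-\gamma/16$,

$$
\|\hat\beta-\beta\|_2+\|\hat v-v\|_2\le C_\gamma\sqrt{s\log p/m}.
$$

Project $\hat\beta$ and $\hat v$ onto the Euclidean balls of radii 1 and 2. This does not increase their errors. The function

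$$
\hat g(x,y)=\hat\beta_1+\hat v^\top x\,(y-x^\top\hat\beta)
$$

then has conditional variance bounded by a universal constant. Its conditional mean is $\beta_1+(\hat v-v)^\top\Sigma(\beta-\hat\beta)$. Apply (4) with $\delta=2C_\gamma^2s\log p/m$, noting that $\lambda(\Theta)e^{-K^{1/4}}\le2/m$.

*The noise term.* Let $N=\lceil8L\rceil\le m$ and $D^2=N/(3e^3m)$. Let $Q_u$ have $\Sigma=I$, $\sigma=1$ and $\beta=(uD,0,\dots,0)$. Let $W\sim\chi^2_m$ be the sum of squares of the first covariate.

Given the design, the likelihood ratios for $u$ and $u'$ have inner product $\exp(uu'D^2W)$ under $Q_0$. Also $\mathbb EW^i\le(m+2i)^i$. For two laws with the same first $N$ moments, the squared $L^2$ distance between the mixtures is thus at most

$$
4\sum_{i>N}\frac{D^{2i}\,\mathbb EW^i}{i!}\le4\sum_{i>N}\{eD^2(m/N+2)\}^i\le4\sum_{i>N}e^{-2i}\le K^{-8}.
$$

This gives (i) of Lemma 4. The Kullback–Leibler divergence for the target is $n_0u^2D^2/2\le1/(192e^3)$ when $|u|\le1/(4N)$, so Pinsker's inequality gives (ii). Hence $\mathcal R\ge\alpha D/(4N)\ge c\alpha/\sqrt{m\log K}$.

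*The sparsity term.* Order the variables as $(y,x_1,x_2,\dots,x_p)$, and let $a=(1,1,0,\dots,0)^\top$. Let $\phi$ have $s-1$ equal positive entries among the last $p-1$ coordinates, each at most $\rho$, and be zero elsewhere. Here $4m\rho^2=\varepsilon\log p$. Give the variables the centered Gaussian law $Q_\phi$ with covariance $I+M_\phi$, where $M_\phi=a\phi^\top+\phi a^\top$.

Conditioning on $x_2,\dots,x_p$ shows that

$$
\beta_1=-\frac{\|\phi\|_2^2}{1-\|\phi\|_2^2}.
$$

The other regression coefficients are the corresponding entries of $(1-\beta_1)\phi$. The first column of $\Sigma^{-1}$ is supported on the first coordinate and the support of $\phi$. Since $\|\phi\|_2\to0$, eventually $Q_\phi\in\mathcal P$.

Let $\Pi$ choose the support of $\phi$ uniformly. Independently, let it choose the common value of the entries so that $\beta_1$ is uniform on $I_0=[-(s-1)\rho^2,0]$. A Gaussian integral gives

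$$
\int\frac{dQ_\phi\,dQ_{\phi'}}{dQ_0}=\det(I-M_\phi M_{\phi'})^{-1/2}=(1-2\phi^\top\phi')^{-1}\le e^{4\rho^2H},
$$

where $H$ is the overlap of the two supports. The moment generating function of the hypergeometric variable $H$ is bounded by that of the corresponding binomial (Hoeffding, 1963). For one population, one plus the $\chi^2$ divergence of the mixture from $Q_0^{\otimes m}$ is therefore at most

$$
\mathbb E\,p^{\varepsilon H}\le\exp\Big\{\frac{s^2p^{\varepsilon}}{p-1}\Big\}\le\exp(2p^{-\varepsilon}).
$$

The same bound holds for the target sample, conditionally on any value of $\theta_0$. Given $\theta_0$, the full data thus have $\chi^2$ divergence at most $\exp\{2(K+1)p^{-\varepsilon}\}-1\to0$ from their law when every population equals $Q_0$.

By Lemma 3, every honest region has expected length at least $\{1/2-o(1)\}\lambda(I_0)\ge c\,\varepsilon s\log p/m$ when every population equals $Q_0$. The oracle length is zero in that case. This completes the proof. ∎

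## References

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

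Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Dunn, R., Wasserman, L. and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

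Law, M., Bühlmann, P. and Ritov, Y. (2023). Distributional robustness and transfer learning through empirical Bayes. arXiv:2312.08485.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. *J. Amer. Statist. Assoc.* 78.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

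Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Zheng, M., Zhou, W. and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.
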